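# Differential stability without cone closedness in convex vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

An and Gutiérrez computed the weak ε-subdifferential of the infimal value mapping of an unconstrained convex vector problem by linear scalarization. They assumed that the closure of the image is cone closed for every parameter. We determine the ordering cones for which the existence of infimal points can replace this assumption, among closed, pointed and solid convex cones in Banach spaces of dimension at least two. One minimal point of one closed image always suffices if and only if the space is reflexive and the cone has the Kadec–Klee property. A weak minimal point of each closed image always suffices if and only if, in addition, the cone is smooth. Thus the latter hypothesis suffices for two Pareto criteria and for Lorentz cones in Hilbert spaces, but not for three Pareto criteria. For every cone excluded by either characterization, we construct a continuous counterexample in which scalarization gives a hyperplane while the subdifferential has nonempty interior. For problems that are bounded below, the exact condition is the regularity of the cone.

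**Keywords** Differential stability · Vector optimization · Infimal set · Weak ε-subdifferential · Domination property · Kadec–Klee property · Smooth cone

**Mathematics Subject Classification (2020)** 90C29 · 90C31 · 49J53 · 46B10 · 46B40

## 1 Introduction

The optimal values of a parametric vector optimization problem form a set-valued mapping, and *differential stability* results describe its derivatives or subgradients through the data. The classical results, such as those in [18], suppose that every feasible value is dominated by an optimal one. They therefore exclude problems without solutions.

An and Gutiérrez [2] removed this restriction. Adapting a notion from [3, 6], they took as optimal values the weak minimal points of the closure of the image. For cone convex problems they proved that the weak ε-subgradients of the resulting mapping, in the sense of Taa [17], are exactly those obtained by linear scalarization [2, Theorems 5 and 6]. The price is that every closed image must be cone closed. Their criterion for checking this [2, Corollary 3] is finite dimensional. The example that motivates the assumption [2, Remark 4] has no infimal points at all, which suggests that the existence of such points might be enough.

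We show that the answer depends on the geometry of the ordering cone, and we find the exact conditions for closed, pointed and solid convex cones in Banach spaces of dimension at least two. A single minimal point of a single closed image suffices for all convex problems precisely when the space is reflexive and the cone has the Kadec–Klee property. Nonemptiness of all the weak infimal sets suffices precisely when the cone is also smooth. In that case the formula holds even for problems whose closed images are not cone closed.

The closest earlier results concern the domination property. For convex problems in finite dimensions, its relation to the existence of one efficient point was studied under closedness assumptions by Benson [4] and Henig [8]; see also [11]. Luc [13] treated infinite dimensional sets by means of recession cones, and Borwein [5] obtained minimal points from monotone completeness of the order. Recently, Han [7, Theorem 4.2] proved domination by weak minimal points for cone sequentially compact sets, which are necessarily cone closed and cone bounded. Jiao, Lee and Pham [10] studied closedness of upper images for the Pareto order under nondegeneracy at infinity. These works place hypotheses on the set or on the data. Our two main characterizations assume only convexity and the existence of infimal points, and they identify all the cones for which this is enough. We have not found them in the literature.

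Section 2 fixes the notation and reduces the scalarization formula to a domination property. Section 3 deals with the geometry of the cone. The counterexamples are built in Section 4, the main one being Theorem 1. Section 5 proves the matching positive results, together with a third characterization for problems that are bounded below. Section 6 summarizes the results and their scope.

## 2 Preliminaries and Basic Tools

In the whole paper, $X$ and $Y$ are real locally convex Hausdorff spaces and $Z$ is a real Banach space with $\dim Z\ge2$. The convex cone $D\subset Z$ is closed, pointed ($D\cap(-D)=\{0\}$) and solid ($\operatorname{int}D\ne\emptyset$). We write $z\le z'$ if $z'-z\in D$, and $z\ll z'$ if $z'-z\in\operatorname{int}D$. For $s\in\mathbb R$, let $s^+:=\max\{s,0\}$.

Fix $q\in\operatorname{int}D$. After multiplying the norm by a constant, we have $-\|z\|q\le z\le\|z\|q$ for all $z\in Z$. The set
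$$B:=\{\lambda\in Z^*\mid \lambda\ge0\text{ on }D,\ \lambda(q)=1\}$$
is then a weak* compact subset of the dual unit ball. By separation, $z\in D$ if and only if $\lambda(z)\ge0$ for all $\lambda\in B$, and $z\in\operatorname{int}D$ if and only if all these inequalities are strict. As $D$ is pointed, $B$ separates the points of $Z$.

A point $a$ of a set $A\subset Z$ is *minimal* if $A\cap(a-D)=\{a\}$, and *weak minimal* if $a\notin A+\operatorname{int}D$. The set $A$ is *$D$-closed* if $A+D$ is closed.

We study the problems
$$\operatorname{Min}\{f(x,y)\mid y\in Y\},\qquad x\in X,\tag{VP$_x$}$$
where $f:X\times Y\to Z$ is *$D$-convex*, that is, $\lambda\circ f$ is convex for all $\lambda\in B$. Put
$$A(x):=\operatorname{cl}f(x,Y),\qquad U(x):=f(x,Y)+\operatorname{int}D=A(x)+\operatorname{int}D.$$
The set $U(x)$ is open and convex. The infimal value mapping of [2] is
$$M(x):=\begin{cases}A(x)\setminus U(x)&\text{if }U(x)\ne Z,\\ \{-\infty_D\}&\text{otherwise,}\end{cases}$$
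where $-\infty_D$ is a least element adjoined to $Z$. For $\lambda\in B$, let $\mu_\lambda(x):=\inf_{y\in Y}\lambda(f(x,y))$.

**Lemma 1** *The set $\Lambda:=\{\lambda\in B\mid\mu_\lambda(x)>-\infty\}$ does not depend on $x$, and*
$$U(x)=\{z\in Z\mid\lambda(z)>\mu_\lambda(x),\ \forall\lambda\in\Lambda\}.\tag{1}$$
*If $\Lambda=\emptyset$, then $M(x)=\{-\infty_D\}$ for all $x$. Otherwise, for all $x$,*
$$M(x)=\{a\in A(x)\mid\lambda(a)=\mu_\lambda(x)\text{ for some }\lambda\in\Lambda\}.\tag{2}$$

*Proof* For all $x,x_0\in X$ and $y\in Y$, convexity gives
$$f(x,y)\ge2f(x_0,y/2)-f(2x_0-x,0).\tag{3}$$
This proves the first assertion. The inclusion $\subset$ in (1) is clear. If $z\notin U(x)$, some $\lambda\in Z^*\setminus\{0\}$ satisfies $\lambda(z)\le\inf\lambda(U(x))$. Since $U(x)+D\subset U(x)$, we may normalize it so that $\lambda\in B$. The infimum then equals $\mu_\lambda(x)$, so $\lambda\in\Lambda$ and (1) follows. The remaining assertions are consequences of (1). □

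Let $\bar z\in M(\bar x)\cap Z$ and $\mathcal E\in D$. By Lemma 1, all the sets $M(x)$ lie in $Z$. The *$\mathcal E$-weak subdifferential* [17] is therefore the following set of continuous linear operators:
$$\partial^W_{\mathcal E}M(\bar x,\bar z)=\{T\in L(X,Z)\mid\bar z+T(x-\bar x)-\mathcal E\notin M(x)+\operatorname{int}D,\ \forall x\in X\}.\tag{4}$$
For each $\eta>0$, choose $y_\eta\in Y$ with $-\eta q\le f(\bar x,y_\eta)-\bar z\le\eta q$. Let $S_{\mathcal E}(\bar x,\bar z)$ be the set of all $T\in L(X,Z)$ for which some $\lambda\in B$ satisfies
$$(\lambda\circ T,0)\in\partial_{\eta+\lambda(\mathcal E)}(\lambda\circ f)(\bar x,y_\eta),\qquad\forall\eta>0.\tag{5}$$
Here $\partial_\varepsilon$ is the usual ε-subdifferential of a convex function.

**Definition 1** The function $f$ satisfies the *scalarization formula* if
$$\partial^W_{\mathcal E}M(\bar x,\bar z)=S_{\mathcal E}(\bar x,\bar z)$$
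for all $\bar x\in X$, $\bar z\in M(\bar x)\cap Z$ and $\mathcal E\in D$.

By [2, Theorems 5 and 6], this formula holds whenever all the sets $A(x)$ are $D$-closed. The next lemma isolates the part of that argument which does not use closedness.

**Lemma 2** *For $\bar z\in M(\bar x)\cap Z$ and $\mathcal E\in D$,*
$$S_{\mathcal E}(\bar x,\bar z)=\{T\in L(X,Z)\mid\bar z+T(x-\bar x)-\mathcal E\notin U(x),\ \forall x\in X\}.\tag{6}$$
*Hence $f$ satisfies the scalarization formula provided that, for every $x\in X$,*
$$U(x)=M(x)+\operatorname{int}D.\tag{7}$$

*Proof* We have $\lambda(\bar z)-2\eta\le\lambda(f(\bar x,y_\eta))-\eta\le\lambda(\bar z)$. Thus (5) is equivalent to
$$\lambda\big(f(x,y)-T(x-\bar x)\big)\ge\lambda(\bar z-\mathcal E),\qquad\forall(x,y)\in X\times Y.$$
By separation, such a $\lambda\in B$ exists exactly when $\bar z-\mathcal E$ lies outside the open convex set $\bigcup_{x}(U(x)-T(x-\bar x))$. This is (6). The last assertion follows by comparing (4) and (6). □

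Some hypothesis is needed for every cone, even at a parameter where the problem has weak solutions.

*Example 1* Take a boundary point $d\neq0$ of $D$ and $\lambda\in B$ with $\lambda(d)=0$. For $X=Y=\mathbb R$, define
$$f(x,y):=-yd+\big(\sqrt{x^2+y^2}-y\big)q.$$
Each image is closed and $\lambda\circ f\ge0$. One has $M(0)=-\mathbb R_+d$. If $x\ne0$, then $f(x,y+1)\ll f(x,y)$ for all $y$, so $M(x)=\emptyset$. Hence every operator belongs to $\partial^W_{\mathcal E}M(0,0)$. On the other hand, letting $y\to+\infty$ shows that $\operatorname{int}D\subset U(x)$. By (6), the operator $x\mapsto xq$ is not in $S_{\mathcal E}(0,0)$.

*Remark 1* Infimal sets can also be defined through the closure of $f(x,Y)+D$ (see [12]), and then (7) is automatic when $\Lambda\ne\emptyset$. Such infimal points need not be limits of feasible values. We use only the notion of [2], in which they are.

## 3 Geometric Properties of the Ordering Cone

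**Definition 2** The cone $D$

(i) is *regular* if every decreasing sequence in $D$ converges in norm;

(ii) has the *Kadec–Klee property* if every sequence in $D$ that converges weakly to a boundary point of $D$ converges in norm;

(iii) is *smooth* if each nonzero boundary point of $D$ is annihilated by exactly one element of $B$.

**Lemma 3** *The space $Z$ is reflexive and $D$ has the Kadec–Klee property if and only if the following condition holds.*

(C) *For every $\lambda\in B$, each bounded sequence $(d_n)\subset D$ with $\lambda(d_n)\to0$ has a norm convergent subsequence.*

*In this case there is $\ell\in Z^*$ such that $\|d\|\le\ell(d)$ for all $d\in D$, and $D$ is regular.*

*Proof* Let $Z$ be reflexive. A sequence as in (C) has a subsequence converging weakly to a point of $D\cap\ker\lambda$, which is a boundary point of $D$. Thus the Kadec–Klee property gives (C).

Now assume (C). Let $(d_n)\subset D$ converge weakly to a boundary point $d$, and take $\lambda\in B$ with $\lambda(d)=0$. By (C), every subsequence has a further subsequence converging in norm, necessarily to $d$. So $D$ has the Kadec–Klee property.

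Fix $\lambda_0\in B$. The set $\{d\in D\mid\|d\|=1,\ \lambda_0(d)=0\}$ is compact by (C), and at each of its points some element of $B$ is positive. Adding finitely many elements of $B$ to $\lambda_0$ gives a functional $\ell$ that is positive on $D\setminus\{0\}$. Condition (C) for $\ell/\ell(q)$ shows that $\ell$ has a positive infimum on the unit vectors of $D$. After scaling, $\|d\|\le\ell(d)$ on $D$. In particular, decreasing sequences in $D$ are Cauchy, so $D$ is regular.

The set $K:=\{d\in D\mid\ell(d)=1\}$ is closed, convex and bounded. For $z^*\in Z^*$, the functional $z^*-(\inf_Kz^*)\ell$ is nonnegative on $D$. It is therefore zero or a positive multiple of an element of $B$. In either case, using (C) in the second, $z^*$ attains its infimum on $K$. By James' theorem [9], a bounded closed convex set with this property is weakly compact. Since $K$ contains a translate of a ball of the hyperplane $\ker\ell$, the space $Z$ is reflexive. □

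**Lemma 4** *Let $(d_k)\subset Z$ be bounded and have no norm convergent subsequence. After passing to a subsequence, there is a bounded sequence $(d_k^*)\subset Z^*$ with*
$$d_k^*(q)=0,\qquad d_k^*(d_k)=1,\qquad d_k^*(d_m)=0\quad(m\ne k).$$
*Moreover, $d_k^*(z)\to0$ for every $z$ in the closed linear span $V$ of $q,d_1,d_2,\dots$*

*Proof* We use the Kadec–Pełczyński theorem [1, Theorem 1.5.6]: a bounded set at positive distance from zero contains a basic sequence, unless its weak closure is weakly compact and omits zero.

In a quotient of $Z$ by a finite dimensional subspace, the images of the $d_k$ still have no convergent subsequence. They are therefore eventually bounded away from zero. If the images in $Z/\mathbb Rq$ are not relatively weakly compact, they contain a basic sequence. Otherwise, a subsequence converges weakly to the class of some $v\in Z$. Its images in $Z/\operatorname{span}\{q,v\}$ are weakly null and so contain a basic sequence.

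In both cases the coefficient functionals are uniformly bounded. Extend them by the Hahn–Banach theorem and compose them with the quotient map. The last assertion holds for finite linear combinations of $q$ and the $d_k$, and hence on $V$ by boundedness. □

## 4 Problems Where the Scalarization Formula Fails

In this section $X=\mathbb R$, and an operator $T\in L(\mathbb R,Z)$ is identified with $T(1)\in Z$.

The first construction works for every cone that fails (C). Its objective can decrease along vectors $d_k$ that have no convergent subsequence. Linear coefficients would allow averages of the $d_k$, and these may converge and create further infimal points. We use concave coefficients for which a single index always carries a fixed fraction of the total decrease.

**Theorem 1** *Suppose that $Z$ is not reflexive or that $D$ lacks the Kadec–Klee property. Then there are $\lambda\in B$, a Banach space $Y$ and a continuous $D$-convex function $f:\mathbb R\times Y\to Z$ such that, for all $x\in\mathbb R$ and $\mathcal E\in D$, the origin is a minimal point of $A(x)$ and*
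$$S_{\mathcal E}(x,0)=\ker\lambda,\qquad\partial^W_{\mathcal E}M(x,0)=Z\setminus\big(\operatorname{int}D\cup(-\operatorname{int}D)\big).\tag{8}$$
*The second set has nonempty interior.*

*Proof* By Lemma 3, there are $\lambda\in B$ and a bounded sequence $(d_k)\subset D$ with $\lambda(d_k)\to0$ and no convergent subsequence. Add $q/k$ to $d_k$ and pass to a subsequence. We may then assume that the conclusion of Lemma 4 holds and that
$$0<\alpha_k:=\lambda(d_k)\le4^{-k},\qquad k\ge1.$$

*Step 1: the objective.* Let $H:=\ker\lambda$ and $Y:=\ell_2\times\mathbb R\times H$. For $y=(t,r,w)\in Y$, define
$$a_k:=2^k(k+t_k),\qquad b_k:=2^k\inf_{m\ge k}(m+t_m),\qquad c_k:=\min\{b_k,2^{-k}r\},$$
$$p:=\Big(\|w\|-\sum_{k\ge1}2^{-k}c_k\Big)^+,$$
and
$$g(y):=w+\Big(p+\sum_{k\ge1}\alpha_k|a_k|\Big)q-\sum_{k\ge1}c_kd_k.\tag{9}$$
If $\|t\|\le R$ and $|r|\le R$, then $\alpha_k|a_k|\le2^{-k}(k+R)$, and $c_k=2^{-k}r$ for $k\ge2R$. The series thus converge uniformly on bounded sets, and $g$ is continuous. The functions $a_k$ are affine, $b_k$ and $c_k$ are concave, and $p$ is convex. Hence $g$ is $D$-convex.

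Put $f(x,y):=g(y)$. The sets $A$, $U$ and $M$ then do not depend on $x$. Since $c_k\le b_k\le a_k$, every term on the right of
$$\lambda(g(y))=p+\sum_{k\ge1}\alpha_k(|a_k|-c_k)\tag{10}$$
is nonnegative.

*Step 2: two estimates.* Let $P:=\max_kc_k^+$, which exists because $c_k\to0$. For $m\ge k$ we have $b_m\ge2^{m-k}b_k$, and so
$$2^{m-k}c_k^+\le b_m^+\le|a_m|\le P+(|a_m|-c_m).\tag{11}$$
Next, $c_k^+=\min\{b_k^+,2^{-k}r^+\}$. Let $\kappa$ be the first index with $b_\kappa^+\ge2^{-\kappa}r^+$. For $k<\kappa$, the numbers $c_k^+=b_k^+$ at least double from one index to the next. For $k\ge\kappa$, the numbers $c_k^+=2^{-k}r^+$ are halved at each step. Each of the two parts has sum at most $2P$, whence
$$\sum_{k\ge1}c_k^+\le4P.\tag{12}$$

*Step 3: $0\in A$ and $U=\{z\mid\lambda(z)>0\}$.* Let $t^n:=(-1,-2,\dots,-n,0,0,\dots)$. At $t=t^n$ we have $a_k=b_k=0$ for $k\le n$, and $a_k=b_k=k2^k$ for $k>n$. Therefore
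$$g(t^n,0,0)=\varepsilon_nq,\qquad\text{where }\ \varepsilon_n:=\sum_{k>n}\alpha_kk2^k\to0,$$
and $0\in A$.

Fix $w\in H$ and $n\ge\|w\|$, and put $r_n:=(n+1)4^{n+1}$. At $(t^n,r_n,w)$, all the $c_k$ are nonnegative and $2^{-n-1}c_{n+1}=n+1$. Thus $p=0$ and
$$g(t^n,r_n,w)\le w+\varepsilon_nq.$$
It follows that $w+sq\in U$ for every $s>0$. Together with (10), this proves the formula for $U$. In particular, $M=A\cap H$ and $0\in M$.

*Step 4: $M\subset D$.* Let $g(y^j)\to z$ with $\lambda(z)=0$, and mark the quantities belonging to $y^j$ with the superscript $j$. By (10),
$$p^j\to0,\qquad|a_m^j|-c_m^j\to0\quad\text{for each }m.\tag{13}$$
The definition of $p$ also gives
$$\|w^j\|\le p^j+\sum_{k\ge1}2^{-k}(c_k^j)^+.\tag{14}$$

We claim that $P^j\to0$. If not, pass to a subsequence with $P^j\ge\delta>0$. By (11) and (13),
$$\limsup_j\,(c_k^j)^+/P^j\le2^{k-m}\qquad\text{for all }m\ge k.$$
Hence $(c_k^j)^+/P^j\to0$ for each $k$. These quotients are at most one, so (14) and dominated convergence give $\|w^j\|/P^j\to0$. Moreover, if $k_j$ is chosen with $c^j_{k_j}=P^j$, then $k_j\to\infty$. Applying $d_{k_j}^*$ to (9), we obtain
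$$\frac{d_{k_j}^*(g(y^j))}{P^j}=\frac{d_{k_j}^*(w^j)}{P^j}-1\longrightarrow-1.\tag{15}$$
The numerators on the left are bounded. Thus $(P^j)$ is bounded, and $w^j\to0$. Since $g(y^j)-w^j\in V$, we get $z\in V$. Lemma 4 now yields
$$|d_{k_j}^*(g(y^j))|\le\|d_{k_j}^*\|\,\|g(y^j)-z\|+|d_{k_j}^*(z)|\to0.$$
This contradicts (15), because $P^j\ge\delta$, and proves the claim.

By (12) and (14), both $\sum_k(c_k^j)^+d_k$ and $w^j$ tend to zero. By (9),
$$g(y^j)-w^j+\sum_{k\ge1}(c_k^j)^+d_k\in D.$$
Passing to the limit gives $z\in D$.

*Step 5: conclusion.* A point of $A\cap(-D)$ lies in $A\cap H=M\subset D$, so it is zero. Thus $0$ is minimal in $A$. The first equality in (8) follows from (6) and Step 3.

Since $0\in M\subset D$, we have $M+\operatorname{int}D=\operatorname{int}D$. There is $s\in\mathbb R$ with $sT-\mathcal E\in\operatorname{int}D$ exactly when $T$ or $-T$ belongs to $\operatorname{int}D$. By (4), this gives the second equality. Finally, the open set $Z\setminus(D\cup(-D))$ is nonempty, because $Z\setminus\{0\}$ is connected and $D$ is closed and pointed. □

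The next construction, like Example 1, uses the function $\sqrt{s^2+r^2}-r$ from Duffin's classical example of a duality gap.

**Proposition 1** *Suppose that $D$ is not smooth. Then there are a Banach space $Y$ and a continuous $D$-convex function $f:\mathbb R\times Y\to Z$ such that every image $f(x,Y)$ is closed and has weak minimal points, and the following holds. For all $(\bar x,\bar z)\in\operatorname{gph}M$ and $\mathcal E\in D$, the set $S_{\mathcal E}(\bar x,\bar z)$ is a hyperplane and $\partial^W_{\mathcal E}M(\bar x,\bar z)$ has nonempty interior.*

*Proof* Take $d\in D\setminus\{0\}$ and distinct $\lambda_1,\lambda_2\in B$ that vanish at $d$. Put $\lambda:=(\lambda_1+\lambda_2)/2$, and let $W$ be a closed complement of $\mathbb Rd$ in $\ker\lambda$. On $Y:=W\times\mathbb R$, define
$$f(x,(w,r)):=w-rd+h(w,r)q,\qquad h(w,r):=\sqrt{\|w\|^2+r^2}-r.$$
This function is continuous and $D$-convex, and $\lambda\circ f=h\ge0$. Its image is closed, being the graph of a continuous function in $Z=\ker\lambda\oplus\mathbb Rq$.

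For $r'\ge r$ we have $f(x,(w,r'))\le w-rd+h(w,r')q$, and $h(w,r')\to0$ as $r'\to+\infty$. Hence $U(x)=\{z\mid\lambda(z)>0\}$ and $M(x)=-\mathbb R_+d$. By (6), $S_{\mathcal E}(\bar x,\bar z)=\ker\lambda$.

Both $\lambda_i$ vanish at $\bar z$ and are positive on $M(x)+\operatorname{int}D$. If $\lambda_1(T)\lambda_2(T)<0$, then for each $s\in\mathbb R$ one of them is nonpositive at $\bar z+sT-\mathcal E$. Thus $T\in\partial^W_{\mathcal E}M(\bar x,\bar z)$. These vectors $T$ form an open set, which is nonempty because $\lambda_1$ and $\lambda_2$ are linearly independent. □

*Example 2* For $D=\mathbb R^3_+$, the construction gives
$$f(x,(s,r))=(h+s,\ h-s,\ h-r),\qquad h=\sqrt{s^2+r^2}-r.$$
Here $M(x)=\{(0,0,-r)\mid r\ge0\}$. At every point of the graph and for every $\mathcal E$, the subdifferential is $\{T\in\mathbb R^3\mid T_1T_2\le0\}$. Scalarization gives only the plane $T_1+T_2=0$.

**Proposition 2** *Suppose that $D$ is not regular. Then there is a continuous $D$-convex function $f:\mathbb R\times\mathbb R\to D$ with $f(0,0)=0$ and*
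$$S_{\mathcal E}(0,0)\ne Z=\partial^W_{\mathcal E}M(0,0),\qquad\forall\mathcal E\in D.$$

*Proof* Take a decreasing sequence $(z_n)\subset D$ that is not Cauchy. Its differences over suitable disjoint intervals of indices give vectors $u_k\in D$ with $\|u_k\|\ge\delta>0$ and $\sum_{k\le n}u_k\le z_1$ for all $n$. Put
$$d_k:=\theta\frac{u_k}{\|u_k\|}+2^{-k-1}q,\qquad\theta:=\frac{\delta}{2\|z_1\|}.$$
Then $d_k\in\operatorname{int}D$, $\|d_k\|\to\theta$ and $\sum_{k\le n}d_k\le q$. In particular, $\lambda(d_k)\to0$ for all $\lambda\in B$. A norm cluster point would be zero and have norm $\theta$, so there is none. Pass to a subsequence as in Lemma 4 and define
$$f(x,y):=|x|q-\sum_{k\ge1}\min\{|x|,2^{-k}y\}\,d_k.$$
This function is the limit, uniformly on bounded sets, of the functions
$$|x|\Big(q-\sum_{k\le n}d_k\Big)+\sum_{k\le n}(|x|-2^{-k}y)^+d_k.$$
It is therefore continuous, $D$-convex and $D$-valued. The image $f(0,\mathbb R)$ is a ray from the origin with direction in $\operatorname{int}D$, so $M(0)=\{0\}$.

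Let $x\ne0$ and suppose that $f(x,y_j)\to z$. No subsequence of $(y_j)$ tends to $-\infty$, since $\|f(x,y)\|\to\infty$ as $y\to-\infty$. A subsequence tending to $+\infty$ would give $d_k^*(z)=-|x|$ for all $k$, which is impossible because $z\in V$. Hence $(y_j)$ is bounded, and $f(x,\mathbb R)$ is closed. As $f(x,y+1)\ll f(x,y)$ for all $y$, we get $M(x)=\emptyset$.

By (4), $\partial^W_{\mathcal E}M(0,0)=Z$. For large $x$, however, $f(x,0)=xq\ll2xq-\mathcal E$. So $2q\notin S_{\mathcal E}(0,0)$ by (6). □

## 5 Differential Stability Without Cone Closedness

We now show that Section 4 contains all the obstructions. Under (C), the key fact is a dichotomy: either all the closed images are $D$-closed, or below each infimal point there are others at arbitrarily large distances.

**Lemma 5** *Assume (C), and let $\ell$ be as in Lemma 3. Let $f$ be $D$-convex with $\Lambda\ne\emptyset$, and put*
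$$N:=\{e\in D\mid\nu(e)=0,\ \forall\nu\in\Lambda\}.$$

(i) *If $N=\{0\}$, then $\operatorname{cl}U(x)=M(x)+D$ for all $x\in X$. In particular, $A(x)$ is $D$-closed and (7) holds.*

(ii) *Suppose that $N\ne\{0\}$. Let $a\in M(x)$ and $\lambda\in\Lambda$ satisfy $\lambda(a)=\mu_\lambda(x)$. Then, for each $\rho>0$, there is $d\in D$ with*
$$\ell(d)=\rho,\qquad\lambda(d)=0,\qquad a-d\in M(x).$$

*Proof* (i) Let $u\in\operatorname{cl}U(x)$. Since $\Lambda\neq\emptyset$, there is a largest $s\ge0$ such that $z:=u-sq\in\operatorname{cl}U(x)$. Then $z\notin U(x)$, and (1) gives $\lambda\in\Lambda$ with $\lambda(z)=\mu_\lambda(x)$.

Choose $z_n=f(x,y_n)+d_n\to z$ with $d_n\in D$. For every $\nu\in\Lambda$,
$$0\le\nu(d_n)\le\nu(z_n)-\mu_\nu(x).$$
Thus each sequence $(\nu(d_n))$ is bounded, and $\lambda(d_n)\to0$. If $(d_n)$ were unbounded, condition (C) applied to a subsequence of $(d_n/\|d_n\|)$ would produce a unit vector in $N$. So $(d_n)$ is bounded, and by (C) a subsequence converges to some $d\in D\cap\ker\lambda$. Then $z-d\in A(x)$, and (2) shows that $z-d\in M(x)$. Hence $u\in M(x)+D$.

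Since $M(x)+D\subset A(x)+D\subset\operatorname{cl}U(x)$, these three sets coincide. Adding $\operatorname{int}D$ to the first two gives (7).

(ii) Fix $e\in N\setminus\{0\}$. Choose $y_n$ with $\|f(x,y_n)-a\|\le1/n$. By (1), $a-ne+q/n\in U(x)$, so there is $y_n'$ with $f(x,y_n')\le a-ne+q/n$. By convexity,
$$\Delta_n(y):=a+q/n-f(x,y)\in D,\qquad\forall y\in[y_n,y_n'].$$
The function $\ell\circ\Delta_n$ is finite and concave on $Y$, hence continuous on lines. It is at most $2\ell(q)/n$ at $y_n$ and at least $n\ell(e)$ at $y_n'$. For large $n$, it therefore equals $\rho$ at some $y_n''\in[y_n,y_n']$.

The vectors $d_n:=\Delta_n(y_n'')\in D$ satisfy $\|d_n\|\le\rho$ and $0\le\lambda(d_n)\le1/n$. By (C), a subsequence converges to some $d\in D$ with $\ell(d)=\rho$ and $\lambda(d)=0$. Along it, $f(x,y_n'')\to a-d$. Thus $a-d\in M(x)$ by (2). □

The next two theorems are the main results of this section. In their statements, $X$ and $Y$ range over all real locally convex Hausdorff spaces.

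**Theorem 2** *The following assertions are equivalent.*

(i) *$Z$ is reflexive and $D$ has the Kadec–Klee property.*

(ii) *Whenever $f$ is $D$-convex and some $A(x_0)$ has a minimal point, all the sets $A(x)$ are $D$-closed.*

(iii) *Whenever $f$ is $D$-convex and some $A(x_0)$ has a minimal point, $f$ satisfies the scalarization formula.*

*Proof* Assume (i), so that (C) holds, and let $a$ be minimal in $A(x_0)$. Then $a\notin U(x_0)$, so $\Lambda\ne\emptyset$ and $a\in M(x_0)$. Minimality and Lemma 5(ii) force $N=\{0\}$. Lemma 5(i) now gives (ii).

Assertion (ii) implies (iii) by [2, Theorems 5 and 6], as recalled after Definition 1. Assertion (iii) implies (i) by Theorem 1. □

**Theorem 3** *The following assertions are equivalent.*

(i) *$Z$ is reflexive, and $D$ is smooth and has the Kadec–Klee property.*

(ii) *For every $D$-convex $f$, equality (7) holds at each $x$ for which $A(x)$ has a weak minimal point.*

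(iii) *Every $D$-convex $f$ with $M(x)\ne\emptyset$ for all $x\in X$ satisfies the scalarization formula.*

*Proof* Assume (i), and let $a$ be weak minimal in $A(x)$. Then $\Lambda\neq\emptyset$. If $N=\{0\}$, apply Lemma 5(i). Otherwise, all elements of $\Lambda$ vanish at a common nonzero point of $D$. Smoothness gives $\Lambda=\{\lambda\}$, and by Lemma 1,
$$U(x)=\{u\in Z\mid\lambda(u)>\lambda(a)\}.$$
Lemma 5(ii) provides $d_n\in D$ with $\ell(d_n)=n$, $\lambda(d_n)=0$ and $a-d_n\in M(x)$.

Suppose that some $u\in U(x)$ is not in $M(x)+\operatorname{int}D$. Then $u-a+d_n\notin\operatorname{int}D$, so there are $\lambda_n\in B$ with $\lambda_n(u-a+d_n)\le0$. Consequently,
$$\lambda_n(u-a)\le0,\qquad0\le\lambda_n(d_n/n)\le\|u-a\|/n.$$
By (C), a subsequence of $(d_n/n)$ converges in norm to some $d\in D$ with $\ell(d)=1$ and $\lambda(d)=0$. Let $\nu\in B$ be a weak* cluster point of the corresponding $\lambda_n$. Then $\nu(d)=0$ and $\nu(u-a)\le0$. Smoothness at $d$ gives $\nu=\lambda$, contrary to $\lambda(u)>\lambda(a)$. This proves (ii).

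Assume (ii), and let $f$ be as in (iii). If $\Lambda=\emptyset$, there is nothing to prove. Otherwise (7) holds for all $x$, and Lemma 2 gives the scalarization formula.

Finally, the problems in Theorem 1 and Proposition 1 have $M(x)\ne\emptyset$ for all $x$. Hence (iii) implies (i). □

*Remark 2* Theorem 3 covers problems to which [2, Theorem 5] does not apply. Let $D$ be the Lorentz cone in $\mathbb R^3$, let $d\ne0$ be a boundary point, and let $\lambda\in B$ vanish at $d$. For $f(x,y)=x^2q+yd$ on $\mathbb R^2$, we have $M(x)=A(x)=x^2q+\mathbb Rd$. None of these sets is $D$-closed, since $\mathbb Rd+D=\mathbb Rd\cup\{z\mid\lambda(z)>0\}$.

Stronger hypotheses on the problem lead to a weaker condition on the cone. In the next theorem, (i)⇒(ii) rests on a classical descent argument (compare [5]), which we include for completeness.

**Theorem 4** *The following assertions are equivalent.*

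(i) *$D$ is regular.*

(ii) *Every $D$-convex $f$ such that $f(x_0,Y)\subset b+D$ for some $x_0\in X$ and $b\in Z$ satisfies the scalarization formula.*

(iii) *Every $D$-convex $f$ such that $\dim Y<\infty$ and some value $f(x_0,y_0)$ is minimal in $A(x_0)$ satisfies the scalarization formula.*

*Proof* The function in Proposition 2 meets the hypotheses of both (ii) and (iii), so each of them implies (i). Assume (i). Under either hypothesis $\Lambda\ne\emptyset$, and by Lemma 2 it suffices to prove (7). Fix $x\in X$, $u\in U(x)$ and $y_1\in Y$ with $f(x,y_1)\ll u$.

Let $f$ be as in (ii). By (3), $A(x)$ is bounded below. Thus
$$\sigma(a):=\sup\{s\ge0\mid a-sq\in A(x)+D\}$$
is finite for $a\in A(x)$. Starting from $a_1:=f(x,y_1)$, choose $a_{n+1}\in A(x)$ with $a_{n+1}\le a_n-\sigma(a_n)q/2$. By regularity, $(a_n)$ converges to some $a\in A(x)$, and so $\sigma(a_n)\to0$. Since $a\le a_n$, we have $\sigma(a)\le\sigma(a_n)$ for all $n$. Hence $\sigma(a)=0$, which means that $a\in M(x)$. As $a\ll u$, equality (7) follows.

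Let $f$ be as in (iii). We prove (7) by induction on $\dim Y$. The set
$$L:=\{y\in Y\mid f(x,y)\le f(x,y_1)\}$$
is nonempty, closed and convex. Suppose first that it is bounded, as it is when $\dim Y=0$. For any $\lambda\in B$, a minimizer $y_2$ of $\lambda(f(x,\cdot))$ on $L$ satisfies $f(x,y_2)\in M(x)$ and $f(x,y_2)\ll u$.

Otherwise, $L$ contains a half-line with direction $w\neq0$. A finite convex function that is bounded above on a half-line is nonincreasing on every line with that direction; apply [15, Theorem 8.6] in finite dimensional subspaces. Hence $s\mapsto f(x',y+sw)$ is nonincreasing for all $(x',y)$. By minimality, $f(x_0,y_0+sw)=f(x_0,y_0)$ for $s\ge0$. Convexity then gives
$$f(x',y+2sw)\ge2f(x_0,y_0)-f(2x_0-x',2y_0-y),\qquad s\ge0.$$
By regularity, $\tilde f(x',y):=\lim_nf(x',y+nw)$ exists. The function $\tilde f$ is $D$-convex, and composing it with the elements of $B$ shows that it is constant in the direction $w$. So it defines a problem with decision space $Y/\mathbb Rw$.

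We have $\tilde f\le f$ and $\tilde f(x',Y)\subset A(x')$. The sets associated with $\tilde f$ therefore satisfy $\tilde A(x')\subset A(x')$, $\tilde U(x')=U(x')$ and $\tilde M(x')\subset M(x')$. Moreover, $\tilde f(x_0,y_0)=f(x_0,y_0)$ is minimal in $\tilde A(x_0)$. The induction hypothesis gives $u\in\tilde M(x)+\operatorname{int}D\subset M(x)+\operatorname{int}D$. □

**Corollary 1** *The table records whether each hypothesis implies the scalarization formula for all $D$-convex functions. Here $p,n\ge2$, $Z_0$ is a nonzero Banach space, and $K$ is an infinite compact Hausdorff space.*

| Cone $D$ | Some image is bounded below | Some $A(x_0)$ has a minimal point | All $M(x)$ are nonempty |
|---|---|---|---|
| $\mathbb R^p_+$ | yes | yes | iff $p=2$ |
| Positive semidefinite $n\times n$ matrices | yes | yes | iff $n=2$ |
| $\{(s,v)\in\mathbb R\times Z_0:\lVert v\rVert\le s\}$ | yes | iff $Z_0$ is reflexive and its norm is Kadec–Klee | iff $Z_0$ is reflexive and its norm is Kadec–Klee and Gâteaux smooth |
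| Nonnegative functions in $C(K)$ | no | no | no |

*Proof* In finite dimensions (C) always holds. The cones in the first two rows are smooth exactly when $p=2$ and $n=2$, respectively.

The cone in the third row is regular, since the functional $(s,v)\mapsto s$ dominates a positive multiple of the norm on it. A norm is Kadec–Klee if weak convergence $v_j\rightharpoonup v$ together with $\|v_j\|\to\|v\|$ implies norm convergence. By weak lower semicontinuity of the norm, this is equivalent to the Kadec–Klee property of the cone. The supporting functionals at $(\|v\|,v)\ne0$ correspond to the norming functionals of $v$, so the two notions of smoothness also agree.

In $C(K)$, take nonnegative norm one functions $u_k$ with disjoint supports. The sequence $(1-\sum_{k\le j}u_k)_j$ shows that the cone is not regular. By Lemma 3 it also fails (C). Theorems 2–4 now give the table. □

*Remark 3* All three hypotheses suffice in the third row when $Z_0$ is a Hilbert space or an $L^p$ space with $1<p<\infty$. The condition in the middle entry of that row is the drop property of Rolewicz [16], by a theorem of Montesinos [14].

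The condition is destroyed by arbitrarily small changes of the Lorentz cone over $\ell_2$. For $0<\varepsilon<1$, renorm $\ell_2$ with the unit ball
$$\{v\mid\|v\|_2\le1,\ |v_1|\le1-\varepsilon\}+\{v\mid\|v\|_2\le\varepsilon\}.$$
The dual norm is strictly convex, so the new norm is smooth. For small $\delta>0$, its unit sphere contains $e_1$ and all the vectors $e_1+\delta e_k$ with $k\ge2$, so it is not Kadec–Klee. Theorem 1 therefore applies to the corresponding smooth cone.

## 6 Conclusions

For closed, pointed and solid convex cones in Banach spaces of dimension at least two, the cone closedness assumption of [2, Theorem 5] can never simply be deleted. It can be replaced by lower boundedness of one image exactly for regular cones. It can be replaced by one minimal point of one closed image exactly for Kadec–Klee cones in reflexive spaces, and by nonemptiness of all the infimal sets exactly when such a cone is also smooth.

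The problem in Theorem 1 has an infinite dimensional decision space, and its minimal infimal value is not attained. By Theorem 4, a counterexample with a minimal infimal point must have at least one of these two features when the cone is regular. We have not determined the exact condition on the cone when only one of them is allowed. Nor have we treated the general locally convex image spaces admitted in [2].
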